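\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Generalised Lorden Inequality\\
under Renewal-Measure Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Lorden-type inequality of
Kalimulina and Zverkina, with the same constants. The inequality bounds the
tail and the moments of the forward recurrence time of a process with
dependent inter-renewal times, under comparison and moment assumptions and a
renewal-measure domination condition (RD). The original proof rests on the
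classical Lorden inequality. We replace that inequality, and the renewal theory
built on it, by one calculation with finitely many independent variables: we
reverse the order of the gaps lying inside an interval and use
$(\E X)^2\le\E X^2$. A union bound then gives the theorem. We also check (RD)
for the Markov-modulated exponential benchmark, where it had been left
unverified.
\end{abstract}

\section{Introduction}

Coupling estimates for queueing and reliability models often need a bound,
uniform in time, on the wait until the next renewal. For i.i.d.\ inter-renewal
times with finite variance this is Lorden's inequality \cite{Lorden}.
Kalimulina and Zverkina \cite[Theorem~14]{KZ} obtained such a bound for
dependent and non-identically distributed times. They assume that these times
are controlled by two comparison laws with finite second moments, and that the
renewal measure is dominated by that of the stochastically smaller law.

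We reprove their theorem in full as Theorem~\ref{thm:main}. The argument of
\cite{KZ} quotes Lorden's inequality for the overshoot and converts it
successively into bounds for the renewal function, for its increments, and for
convolutions with monotone functions. Here the mean number of renewals in an
arbitrary interval is estimated directly, in Lemma~\ref{lem:interval}. The one
observation needed is that, by symmetry, the renewal epochs in an interval lie
on average halfway between the first and the last of them. The theorem follows
by applying the lemma to an interval of random length. No result of renewal
theory is assumed, and we use no stationary version of the process, no
subadditivity and no strong Markov property.

Section~\ref{sec:classical} discusses earlier proofs and establishes the
interval bound. Section~\ref{sec:general} gives the setting, the theorem and
its proof. Section~\ref{sec:examples} compares the argument with the earlier
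ones and treats the Markov-modulated example.

\section{The classical Lorden inequality and renewals in an interval}
\label{sec:classical}

\subsection{The classical renewal process}\label{subsec:earlier}

Let $\eta,\eta_1,\eta_2,\ldots$ be i.i.d.\ nonnegative random variables with
distribution function $G$, and suppose that $\E\eta>0$ and $\E\eta^2<\infty$.
Write
\[
m_G:=\E\eta,\qquad L_G:=\frac{\E\eta^2}{m_G^2},\qquad
T_n:=\sum_{i=1}^n\eta_i,\qquad
U_G(A):=\sum_{n\ge0}\Pp\{T_n\in A\},
\]
where $T_0=0$ and $A$ is a Borel subset of $\mathbb R$. Lorden's inequality
says that the mean overshoot of $(T_n)$ over any level $t\ge0$ is at most
$\E\eta^2/m_G$.

\begin{remark}[Earlier work]\label{rem:earlier}
Lorden \cite{Lorden} integrates the overshoot over the level and combines
Wald's identity, Jensen's inequality and subadditivity of the mean overshoot;
see \cite{BT} for an account. The shortest earlier proof that we know is due to
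Carlsson and Nerman \cite{CN}; see also \cite[Chapter~V]{Asmussen}. It applies
subadditivity of the renewal function at a point chosen by means of two
independent equilibrium delays, and evaluates the result by stationarity of the
delayed process. Chang \cite{Chang} argues by coupling. An earlier treatment of
dependent inter-renewal times is \cite{KZold}, and recent bounds for signed
increments in exponential families are in \cite{KK}.
\end{remark}

\subsection{The interval bound}

The following estimate is known, and it appears as a consequence of Lorden's
inequality in the proof of \cite[Lemma~13]{KZ}. In the proof below, comparing
a first and a second moment is an idea from \cite{Lorden}, and the moments are
computed as in the usual proof of Wald's identity. Reversal of increments is
the standard duality device for random walks \cite[Section~XII.2]{Feller}. We
have not seen it used before to prove Lorden's bound.

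\begin{lemma}[Renewals in an interval]\label{lem:interval}
For $\eta$ as above and every interval $I\subset\mathbb R$ of finite length $h$,
\[
U_G(I)\le L_G+\frac{h}{m_G}.
\]
\end{lemma}

\begin{proof}
Fix an integer $r\ge0$, and put $J:=\{0\le n\le r:T_n\in I\}$ and $M:=\E|J|$.
Since $(T_n)$ is nondecreasing, $J$ is a block $\{p,\ldots,q\}$ of consecutive
integers, or else it is empty and all sums over $J$ are zero.

For fixed $i\le j$, reverse the order of $\eta_{i+1},\ldots,\eta_j$. This
preserves the joint law of the sequence. It does not move $T_n$ for $n\le i$ or
$n\ge j$, so it preserves the event $\{J=\{i,\ldots,j\}\}$. For $i\le n\le j$
it turns $T_n-T_i$ into $T_j-T_{i+j-n}$. Summing over these events, we see that
$\sum_{n\in J}(T_n-T_p)$ and $\sum_{n\in J}(T_q-T_n)$ have the same mean. The
two sums add up to at most $h|J|$, so
\begin{equation}\label{eq:reversal}
2\,\E\sum_{n\in J}(T_n-T_p)\le hM.
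\end{equation}

Now add up the gaps that start at these epochs, and square:
\[
X:=\sum_{n\in J}\eta_{n+1},\qquad
X^2=\sum_{n\in J}\bigl(\eta_{n+1}^2+2\eta_{n+1}(T_n-T_p)\bigr).
\]
The event $\{n\in J\}$, and the value of $T_n-T_p$ on it, are determined by
$\eta_1,\ldots,\eta_n$, and so are independent of $\eta_{n+1}$. Taking
expectations term by term and using \eqref{eq:reversal} gives
\[
m_G^2M^2=(\E X)^2\le\E X^2\le M\,\E\eta^2+m_G\,hM.
\]
As $M$ is finite, $M\le L_G+h/m_G$. Finally, $M\uparrow U_G(I)$ as
$r\to\infty$.
\end{proof}

\begin{remark}[The classical inequality]
For $I=[0,t]$, the variable $X$ increases, as $r\to\infty$, to the first epoch
beyond $t$. That epoch therefore has mean
$m_GU_G([0,t])\le t+\E\eta^2/m_G$. Thus Lorden's inequality for nonnegative
increments has been proved along the way. Equality holds in the lemma when
$\eta\equiv1$ and $I=[0,h]$ with $h$ an integer.
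\end{remark}

\section{The generalised Lorden inequality}\label{sec:general}

\subsection{Setting and assumptions}

The setting is that of \cite{KZ}. Let $\xi_1,\xi_2,\ldots$ be positive random
variables, possibly dependent, whose partial sums $S_n$ tend to infinity almost
surely; here $S_0=0$. For $t\ge0$ and Borel $A\subset\mathbb R$ put
\[
N_t:=\max\{n\ge0:S_n\le t\},\qquad W_t:=S_{N_t+1}-t,\qquad
U_\xi(A):=\sum_{n\ge0}\Pp\{S_n\in A\}.
\]
The variable $W_t$ is the \emph{forward recurrence time}.

A positive variable is \emph{mixed} if its law has no singular continuous
component. If it has survival function $\overline F$, its \emph{generalised
intensity measure} is the Stieltjes measure of $-\log\overline F$, which gives
$(0,x]$ the mass $-\log\overline F(x)\in[0,\infty]$. In \cite{KZ} this measure
is written out, by the chain rule, as the hazard density plus atoms of size
$\log(\overline F(a-)/\overline F(a))$. The assumptions are as follows.
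\begin{enumerate}
\item $\xi_i=\min\{\zeta_i,\theta_i\}$ for all $i$. The $\zeta_i$ are i.i.d.,
positive and mixed, with generalised intensity measure $\varphi$. The
$\theta_i$ are positive and mixed, with generalised intensity measures $\mu_i$.
The two sequences are independent of each other.
\item Some measure $Q$ satisfies $\varphi+\mu_i\le Q$ for all $i$.
\item $\varphi$ has infinite mass on $(0,\infty)$.
\item The density of the absolutely continuous part of $\varphi$ is positive
almost everywhere on some half-line $(T,\infty)$.
\item $\int_0^\infty x^{k-1}e^{-\varphi((0,x])}\,dx<\infty$ for some $k\ge2$.
\end{enumerate}
As in \cite{KZ}, the comparison variables $\zeta$ and $\eta$ are positive
random variables with respective distribution functions
\[
\Phi(x):=1-e^{-\varphi((0,x])},\qquad G(x):=1-e^{-Q((0,x])}.
\]
With $U_G$ as in Section~\ref{sec:classical}, the domination condition reads
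\begin{equation}\tag{RD}\label{RD}
U_\xi(A)\le U_G(A)\qquad\text{for all Borel sets }A.
\end{equation}

We shall use Assumptions 1--5 only through two facts.
\begin{itemize}
\item[(a)] For each $n\ge0$ we have $\xi_{n+1}\le\zeta_{n+1}$, where
$\zeta_{n+1}$ has law $\Phi$ and is independent of $S_n$. This is immediate
from Assumption~1.
\item[(b)] $\E\eta>0$ and $\E\eta^2<\infty$. Indeed, $\eta$ is positive,
Assumption~2 gives $1-G\le1-\Phi$, and Assumption~5 says that
$\E\zeta^k<\infty$.
\end{itemize}

\subsection{The inequality and its proof}

\begin{theorem}[Kalimulina and Zverkina {\cite[Theorem~14]{KZ}}]\label{thm:main}
Under Assumptions 1--5 and Condition~\eqref{RD}, for all $t,x\ge0$,
\begin{equation}\label{eq:tail}
\Pp\{W_t>x\}\le L_G\bigl(1-\Phi(x)\bigr)
+\frac1{m_G}\int_x^\infty\bigl(1-\Phi(u)\bigr)\,du.
\end{equation}
Moreover, for $0<\ell\le k-1$,
\begin{equation}\label{eq:moments}
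\sup_{t\ge0}\E W_t^\ell\le L_G\,\E\zeta^\ell
+\frac{\E\zeta^{\ell+1}}{(\ell+1)\,m_G}.
\end{equation}
The case $\ell=1$ reads
$\sup_{t\ge0}\E W_t\le L_G\,\E\zeta+\E\zeta^2/(2m_G)$.
\end{theorem}

\begin{proof}
As in \cite{KZ}, consider the last epoch up to time $t$. If $W_t>x$ and
$n=N_t$, then $S_n\le t$ and $S_n+\zeta_{n+1}\ge S_{n+1}>t+x$. The union bound
and the independence in (a) give
\[
\Pp\{W_t>x\}
\le\sum_{n\ge0}\Pp\{t+x-\zeta_{n+1}<S_n\le t\}
=\int_{(x,\infty)}U_\xi\bigl((t+x-z,\,t]\bigr)\,\Phi(dz).
\]
The interval on the right has length $z-x$. By \eqref{RD} and
Lemma~\ref{lem:interval}, which applies in view of (b),
\begin{equation}\label{eq:master}
\Pp\{W_t>x\}\le\E\Bigl[\Bigl(L_G+\frac{\zeta-x}{m_G}\Bigr)
\mathbf 1_{\{\zeta>x\}}\Bigr].
\end{equation}
This is \eqref{eq:tail}, because $\E(\zeta-x)^+=\int_x^\infty(1-\Phi(u))\,du$.
Integrating \eqref{eq:master} against $\ell x^{\ell-1}\,dx$ gives
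\[
\E W_t^\ell
\le\E\int_0^\zeta\ell x^{\ell-1}\Bigl(L_G+\frac{\zeta-x}{m_G}\Bigr)dx
=L_G\,\E\zeta^\ell+\frac{\E\zeta^{\ell+1}}{(\ell+1)\,m_G}.\qedhere
\]
\end{proof}

\begin{remark}[Hypotheses actually used]
The proof needs only (a), (b), and \eqref{RD} for bounded intervals. Under
these conditions the laws need not be mixed, and \eqref{eq:moments} holds for
every $\ell>0$, with a possibly infinite right-hand side.
\end{remark}

\section{Comparison with earlier proofs and an example}\label{sec:examples}

\subsection{Comparison of the arguments}

Joining \cite{KZ} to the proof of Carlsson and Nerman gives the shortest
self-contained route to Theorem~\ref{thm:main} that we know in the literature.
It consists of the following steps.
\begin{itemize}
\item[(i)] Show that an equilibrium delay makes the renewal function linear.
\item[(ii)] Prove subadditivity of the renewal function by restarting the walk
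at a stopping time.
\item[(iii)] Average the subadditivity inequality over two independent delays,
which bounds $U_G([0,t])$.
\item[(iv)] Use the restart again to pass from $[0,t]$ to a general interval.
\item[(v)] Pass from intervals to monotone functions by two layer-cake
identities.
\item[(vi)] Decompose $\{W_t>x\}$ according to the last epoch and apply
\eqref{RD}.
\end{itemize}
We have omitted here the passage to the overshoot and back through Wald's
identity, which is redundant once the two proofs are joined.

The proof of Lemma~\ref{lem:interval} replaces (i)--(iv) by one symmetry and
one square. It introduces no auxiliary process, and it needs no prior knowledge
that $U_G$ is locally finite. Step (v) disappears, because fixing the value of
$\zeta_{n+1}$ in (vi) already produces an interval.

\subsection{The Markov-modulated benchmark}

This subsection is not needed for the proof of Theorem~\ref{thm:main}. Let
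$Z=(Z_i)_{i\ge1}$ be a finite-state Markov chain, and let the rates satisfy
$0<\phi<\lambda_j\le\overline\lambda$ for every state $j$. Given $Z$, let the
$\theta_i$ be independent exponential variables with rates
$\lambda_{Z_i}-\phi$. Let the $\zeta_i$ be i.i.d.\ exponential with rate
$\phi$, independent of $Z$ and the $\theta_i$, and put
$\xi_i=\min\{\zeta_i,\theta_i\}$. Each $\theta_i$ is a mixture of exponential
variables and has hazard rate at most $\overline\lambda-\phi$. Hence
Assumptions 1--5 hold with $\varphi(ds)=\phi\,ds$ and
$Q(ds)=\overline\lambda\,ds$.

For this model, \cite{KZ} verifies the inequality in \eqref{RD} only for the
sets $[0,t]$. The full condition follows from the familiar description of a
renewal density as a mean hazard rate.

\begin{proposition}
In this model Condition~\eqref{RD} holds, so that Theorem~\ref{thm:main} applies.
\end{proposition}

\begin{proof}
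Given $Z$, the $\xi_i$ are independent and exponential with rates
$\lambda_{Z_i}$. Thus $S_{n+1}$ has density
\[
\E\Bigl[\lambda_{Z_{n+1}}e^{-\lambda_{Z_{n+1}}(s-S_n)}
\mathbf 1_{\{S_n\le s\}}\Bigr]
\le\overline\lambda\,\Pp\{S_n\le s<S_{n+1}\},\qquad s>0.
\]
The events on the right are disjoint, so summing over $n\ge0$ gives
$U_\xi(ds)\le\delta_0(ds)+\overline\lambda\,ds$ on $[0,\infty)$. In particular,
$S_n\to\infty$ almost surely. The dominating measure is $U_G$, since
$(T_n)_{n\ge1}$ is a Poisson process of rate $\overline\lambda$.
\end{proof}

\section{Conclusion}

Under Assumptions 1--5 and \eqref{RD}, the generalised Lorden inequality follows
from reversal of a block of i.i.d.\ variables, nonnegativity of a variance and
a union bound. The constants are those of \cite{KZ}, so the coupling
consequences stated there are unchanged and still require their own coupling
hypotheses. Condition~\eqref{RD} remains an assumption in general, although it
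holds in the Markov-modulated exponential benchmark.

\end{document}
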